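# A short symmetry proof of an observability condition for kinematic chains with ideal inertial sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial sensors on two rigid segments that share a joint can be used to track the relative orientation of the segments without magnetometers. Kok, Eckhoff, Weygers and Seel showed that this orientation is observable whenever the specific force of the joint centre and its time derivative, both taken in a fixed frame, are linearly independent. Their result assumes smooth motion, sensors without noise or bias, and known sensor locations. Their proof differentiates the joint constraint in a rotating frame and then appeals to uniqueness in Wahba's problem. We prove the same theorem in a few lines, without that computation and without quoting any result on attitude determination. A candidate orientation differs from the true one by a constant rotation. If the candidate fits the data, this rotation fixes a plane pointwise and is therefore the identity. The argument also gives a necessary and sufficient condition, within the same model, when any number of derivatives is used.

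***Keywords:*** Observability, inertial sensors, kinematic chains, symmetry.

## 1 Introduction

Human limbs, robot arms and linked vehicles are often tracked by attaching an inertial measurement unit (IMU) to each segment. Because indoor magnetic fields are unreliable, many methods use only the accelerometers and gyroscopes, together with the knowledge that neighbouring segments stay attached at a joint [2–5]. Whether this information determines the relative orientation depends on the motion.

Kok, Eckhoff, Weygers and Seel [1] found a sufficient condition for smooth motions, ideal sensors and known sensor locations. Let $a$ be the acceleration of the joint centre and $g$ the gravity vector, both in a fixed frame. Their main theorem says that the relative orientation is observable at every instant at which $a-g$ and $\dot a$ are linearly independent.

The proof in [1] is already brief. It sets up a reconstruction problem, in which two vectors are known in two frames, and refers to the literature for the uniqueness of the solution. Along the way it handles angular velocities and derivatives of sensor-frame signals, although neither appears in the condition. We avoid the reconstruction problem by comparing a candidate orientation directly with the true one. All sensor-frame quantities then disappear before the constraint is differentiated.

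Under the assumptions above, this note makes two contributions:

1. We give a self-contained proof of Theorem 1 of [1], with the same hypothesis and the same global conclusion. It consists of one substitution and one observation about orthogonal matrices.
2. We show that the same substitution settles the converse and all higher orders. In the model of [1], the relative orientation is observable at a given instant exactly when the vectors $a-g,\dot a,\ddot a,\dots$ do not all lie on one line through the origin.

## 2 Related work

### 2.1 Observability of kinematic chains

The joint constraint has been used at the level of positions [2] and of accelerations [3]. Recent work estimates the sensor locations along with the orientations [4], and [5] surveys the field. The only earlier proof of the theorem that we know of is the one in [1], which concludes by invoking Wahba's problem [6]. The fact needed there is that a rotation is determined by its action on two independent vectors. This fact underlies Black's TRIAD method [7], which completes both pairs of vectors to bases using cross products. Eckhoff et al. [8, Lemma 6] quote the same fact in their analysis of double-hinge systems.

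### 2.2 Symmetry in attitude observability

The ingredients of our proof are standard. Lageman, Trumpf and Mahony use the fact that two trajectories of an invariant system with the same input differ by a constant group element [9]. They also relate indistinguishable states to the stabiliser of a reference output [10]. Reduction to a constant unknown rotation is likewise common in the alignment of inertial navigation systems, see e.g. [11]. That a rotation other than the identity fixes no more than a line is part of Euler's classical description of rotations.

The closest argument is that of Yi, Wang and Manchester [12, Proposition 1], who characterise when the attitude of a single body is distinguishable from the whole history of its vector measurements. They integrate the gyroscope signal in an auxiliary system, derive a regression equation for a constant rotation, and then invoke Wahba's problem. We use the true trajectory in place of the auxiliary one, so that the constant rotation is the error itself and only its fixed vectors matter. What we add is this short route to the theorem of [1]. We claim no novelty for the symmetry principle.

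## 3 Modelling

We use the model of [1, Section 3.2] with lighter notation. Two rigid segments $i$ and $j$ are connected by a rotational joint, and each carries an IMU without noise or bias. All signals are smooth functions of time. For $k\in\{i,j\}$:

- $R_k\in\mathbb{SO}(3)$ is the rotation from the frame of sensor $k$ to a fixed navigation frame;
- $\omega_k$ and $f_k$ are the angular velocity and the specific force measured by sensor $k$;
- $r_k$ is the known constant vector from sensor $k$ to the joint centre, in the sensor frame.

Let $[\omega\times]$ be the matrix of the map $v\mapsto\omega\times v$, and put

$$
f_{\mathrm c,k}=f_k+\big([\omega_k\times]^2+[\dot\omega_k\times]\big)r_k .
$$

The system has state $(R_i,R_j)$ and input $u=(f_k,\omega_k,\dot\omega_k)_{k=i,j}$. Its dynamics and output are

$$
\dot R_k=R_k[\omega_k\times],\qquad k\in\{i,j\}, \tag{1a}
$$

$$
y=R_i f_{\mathrm c,i}-R_j f_{\mathrm c,j}. \tag{1b}
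$$

The vector $f_{\mathrm c,k}$ depends only on the input, and it is the specific force of the joint centre in the frame of sensor $k$. That is, along the true motion,

$$
R_i f_{\mathrm c,i}=R_j f_{\mathrm c,j}=a-g, \tag{2}
$$

where $a$ is the acceleration of the joint centre and $g$ is the constant gravity vector, both in the navigation frame. To see this, let $p_k$ be the position of sensor $k$, so that $\ddot p_k=R_kf_k+g$ by the definition of specific force. Differentiating the joint position $p_k+R_kr_k$ twice with (1a) gives (2).

By (2), the output of the true motion is identically zero. This is the pseudo-measurement that represents the joint. No restriction on the axes or the range of the joint is used.

## 4 Observability analysis

For a given input, the linear equation (1a) has exactly one solution through each state at time $t$. Every state therefore produces definite values $y(t),\dot y(t),\dots$, which can be compared with the true values, all zero. The following definition and theorem restate Definition 1 and Theorem 1 of [1].

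**Definition 1.** The relative orientation $R_i^{\mathsf T}R_j$ is *observable at time $t$* if, with $R_i(t)$ given, only one value of $R_j(t)$ is compatible with the input, the output and their derivatives at $t$.

**Theorem 1** (Kok, Eckhoff, Weygers and Seel). *In the model of Section 3, suppose that $a(t)-g$ and $\dot a(t)$ are linearly independent. Then the relative orientation is observable at time $t$.*

*Proof.* Let $(R_i,R_j)$ be the true trajectory, and write any candidate for $R_j(t)$ as $QR_j(t)$ with $Q\in\mathbb{SO}(3)$. With $Q$ held constant, $(R_i,QR_j)$ solves (1a) for the same input, and by (2) its output is

$$
y_Q=(I-Q)(a-g). \tag{3}
$$

If the candidate is compatible with the data, then $y_Q(t)=\dot y_Q(t)=0$. So $Q$ fixes $a(t)-g$ and $\dot a(t)$, and hence every point of the plane they span. Being orthogonal, $Q$ maps a normal $n$ of this plane to $\pm n$, and the sign is $\det Q=1$. Thus $Q=I$. $\square$

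**Remark 1** (Comparison with the original proof). In our notation, the proof in [1] applies the product rule and (1a) to the constraint to obtain

$$
a-g=R_jf_{\mathrm c,j},\qquad \dot a=R_j\big([\omega_j\times]f_{\mathrm c,j}+\dot f_{\mathrm c,j}\big).
$$

It uses the known orientation of segment $i$ to treat the left-hand sides as known, identifies the pair of equations as a Wahba problem, and quotes the uniqueness of its solution. In the proof above, the only output to be differentiated is (3), a constant matrix times $a-g$. No second vector correspondence is computed, and one sentence about a normal vector replaces the quoted result. The original route does provide equations from which $R_j(t)$ can be calculated, which the theorem does not require.

**Remark 2** (The geometric step is inherent). Theorem 1 itself implies that a rotation $Q$ fixing two independent vectors $v,w$ is the identity. Let both segments translate without rotating, with $a(\tau)=g+v+(\tau-t)w$. Then $y_Q\equiv0$ by (3), and the theorem forces $Q=I$. So the one geometric fact in our proof is a special case of the theorem, and (3) is the whole reduction to that case.

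In [1] it is also noted that the condition is necessary when only one derivative of $y$ is used, and that higher derivatives lead to further Wahba problems. Equation (3) treats all orders at once. For $N\in\{0,1,2,\dots\}\cup\{\infty\}$, let $V_N(t)$ be the span of the derivatives of $a-g$ at $t$ of order at most $N$, including order zero.

**Corollary 1.** *In the model of Section 3, fix the input of the true motion and the orientation $R_i(t)$.*

1. *If $\dim V_N(t)\ge2$, distinct values of $R_j(t)$ produce distinct lists of output derivatives of orders $0$ to $N$ at $t$.*
2. *If $\dim V_N(t)\le1$, infinitely many values of $R_j(t)$ make all of these derivatives vanish.*

*In particular, the relative orientation is observable at time $t$ if and only if $\dim V_\infty(t)\ge2$.*

*Proof.* For $P,Q\in\mathbb{SO}(3)$, equation (3) gives $y_P-y_Q=(Q-P)(a-g)$. The two outputs therefore agree at $t$ up to order $N$ exactly when $P^{\mathsf T}Q$ fixes $V_N(t)$ pointwise. If $V_N(t)$ contains a plane, this forces $P^{\mathsf T}Q=I$, as in the proof of Theorem 1. Otherwise, take $P=I$ and let $Q$ be any rotation about a line containing $V_N(t)$. $\square$

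**Remark 3** (The other state space models). As in [1], Theorem 1 carries over to the full relative pose. Add the states $p_k,v_k$, with $\dot p_k=v_k$ and $\dot v_k=R_kf_k+g$, and use the output

$$
z=p_i+R_ir_i-p_j-R_jr_j .
$$

The computation behind (2) gives $\ddot z=y$ along every solution. Suppose that the state of segment $i$ at $t$ is given and that the hypothesis of Theorem 1 holds. Then $\ddot z(t)=z^{(3)}(t)=0$ determines $R_j(t)$ by the proof above. After that, $z(t)=0$ determines $p_j(t)$, and $\dot z(t)=0$ determines $v_j(t)$.

The two remaining models in [1] express the state of segment $j$ relative to that of segment $i$, and have the outputs $R_i^{\mathsf T}z$ and $R_i^{\mathsf T}y$. Multiplying a signal by a smooth invertible matrix does not change whether it vanishes at $t$ up to a given order. The conclusion therefore holds for these models too.

## 5 Observable and unobservable motions

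Two of the motions simulated in [1, Section 5.1] can be classified exactly with these results. Let $e_1,e_2,e_3$ be the standard basis, let $g=-g_0e_3$ with $g_0>0$, and let $\alpha$ be a smooth scalar function. In both examples the segments may rotate arbitrarily about the joint.

First, let the joint centre accelerate horizontally, $a=\alpha e_1$. The vector $a-g=\alpha e_1+g_0e_3$ is never a multiple of $e_1$, so Theorem 1 applies whenever $\dot\alpha(t)\neq0$. By Corollary 1, the relative orientation is observable at $t$ exactly when $\alpha^{(m)}(t)\ne0$ for some $m\ge1$. Taking $\alpha(\tau)=\tau^2$ and $t=0$ shows that the hypothesis of Theorem 1 is not necessary for Definition 1.

Second, let the joint centre accelerate vertically, $a=\alpha e_3$. Then (3) vanishes identically for every rotation $Q$ about $e_3$. The relative heading cannot be recovered from model (1), however vigorous the motion. Additional information, such as a known hinge axis, may remove this ambiguity.

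## 6 Conclusion

For two jointed rigid segments in smooth motion, with ideal inertial sensors at known locations, an orientation error $Q$ produces the output $(I-Q)(a-g)$. The theorem of Kok, Eckhoff, Weygers and Seel follows because no rotation other than the identity fixes a plane pointwise. The same formula shows that an error goes undetected at an instant exactly when the specific force of the joint centre and all its derivatives lie along the axis of that error. Sensor biases, noise and unknown sensor locations lie outside both the original theorem and this analysis.
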